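# Bayesian Optimization under Heavy-tailed Noise: the Multi-armed Bandit Rate for Every Gaussian Process Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the optimization of a function drawn from a Gaussian process prior when the observation noise has only a bounded $(1+\alpha)$-th moment, $\alpha\in(0,1]$. The law of the noise is unknown and may vary with the queries and the past noise, but not with the objective. For every kernel, we give an algorithm with Bayesian regret $\tilde O\big(\gamma_T^{\frac{\alpha}{1+\alpha}}T^{\frac1{1+\alpha}}\big)$, where $\gamma_T$ is the maximum information gain and $\tilde O$ hides logarithms of the horizon and the domain size. This is the rate of a heavy-tailed bandit with $\gamma_T$ independent arms. Earlier bounds for general features grow at least as the square root of the dimension. The same algorithm tolerates a systematic error of size $\zeta$ at cost $\tilde O(\zeta T)$, in place of the usual $\tilde O(\zeta\sqrt{\gamma_T}\,T)$. We prove that the dependence on $\gamma_T$ and $T$ is optimal up to logarithms, and that the square root is unavoidable if the noise law may depend on the objective. The algorithm is a form of Thompson sampling that sees its data only through an artificial Gaussian channel, whose covariance solves a Lyapunov equation.

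## 1 Introduction

Bayesian optimization (BO) maximizes an unknown function $f$ from noisy queries by placing a Gaussian process (GP) prior on it. Its theory has two standard formulations [20]. In the Bayesian one, $f$ is a sample from the prior. In the frequentist one, $f$ is any function of bounded norm in the reproducing kernel Hilbert space (RKHS). Under Gaussian noise, both admit regret $\tilde O(\sqrt{\gamma_TT})$ on finite domains. Thus BO is no harder than a multi-armed bandit (MAB) with $\gamma_T$ arms.

It is natural to ask whether this remains true for heavy-tailed observations, such as network delays or financial returns. With a bounded $(1+\alpha)$-th moment, the regret of a $K$-armed bandit is $\tilde\Theta(K^{\frac{\alpha}{1+\alpha}}T^{\frac1{1+\alpha}})$ [5]. Chowdhury and Gopalan [8] introduced heavy-tailed BO and gave the bound $\tilde O(\gamma_TT^{\frac1{1+\alpha}})$ in the RKHS formulation. For finitely many arms with arbitrary $m$-dimensional features, the best known bound is $\tilde O(\sqrt m\,T^{\frac1{1+\alpha}})$ [23, 27]. The gap is large. When $\alpha=1/9$, this bound becomes nontrivial after about $m^5$ rounds, whereas the MAB rate does so after about $m$.

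The obstacle is bias. A robust estimate of a mean is biased when the noise is skewed, and extrapolating through $m$ features can magnify a bias by $\sqrt m$ [9, 14]. We show that, under any Gaussian prior, this magnification can be prevented. Our contributions are as follows.

- For every kernel, we obtain Bayesian regret $\tilde O(\gamma_T^{\frac{\alpha}{1+\alpha}}T^{\frac1{1+\alpha}})$ (Theorem 3 and Corollary 1). For every $\alpha$, this is sublinear whenever $\gamma_T=O(T^{1-c})$ for some $c>0$. No geometry is assumed, so the result covers kernels estimated from data, like those in the experiments of [8].
- A systematic error of size $\zeta$, chosen without knowledge of $f$, adds only $\tilde O(\zeta T)$ to the regret. This also holds for every kernel.
- We prove a matching lower bound (Theorem 1). We also prove that, if the noise law may depend on $f$, some kernels force regret $\tilde\Omega(\sqrt{\gamma_T}\,T^{\frac1{1+\alpha}})$ (Theorem 2). The same is true in the RKHS formulation. Hence the two formulations of BO have different general rates as soon as $\alpha<1$.

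**Related work.** The closest results are those of Chowdhury and Gopalan [8], which build on Shao et al. [18], and of Tajdini, Scarlett and Jamieson [23]. These are worst-case guarantees. Dubey and Pentland [10] study Thompson sampling for finitely many arms with symmetric stable rewards. We know of no earlier Bayesian regret bound at the MAB rate for general GP priors under a moment condition alone.

For misspecified kernel bandits, the general bound of Bogunovic and Krause [4] contains the term $\zeta\sqrt{\gamma_T}\,T$. Maran and Szepesvári [15] remove the factor $\sqrt{\gamma_T}$ in the worst case, under assumptions on the spectrum of the kernel on subdomains. We remove it for all kernels, on average over the prior.

Several of our tools are borrowed. Posterior sampling is analysed in [16]. Our artificial channel is an instance of Eldan's stochastic localization [12], with a matrix-valued control as in [7] and the observation interpretation of [11]. The Bregman divergence of a smoothed maximum is a familiar potential in online learning [1, 25]. What is new is the choice of control, which makes this divergence stable under unknown bias.

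## 2 Problem formulation

The domain $\mathcal X$ has $n\ge2$ points, and the horizon is $T\ge2$. Continuous domains are treated in Remark 4. The objective is $f\sim GP(0,k)$, for a known kernel with $k(x,x)\le1$. In round $t$ the learner queries $x_t$ and receives $y_t=f(x_t)+\eta_t$. Its regret is
$$R_T=\sum_{t=1}^T\big(\max_x f(x)-f(x_t)\big).$$
The *Bayesian regret* $\mathbb E[R_T]$ averages over $f$, the noise and the learner's randomization. The maximum information gain is $\gamma_T=\max\frac12\ln\det\big(I+[k(x_i,x_j)]_{i,j\le T}\big)$, where the maximum is over sequences $x_1,\dots,x_T$, with repetitions allowed.

**Noise assumptions:** Let $\mathcal F_{t-1}=\sigma(x_1,\eta_1,\dots,x_{t-1},\eta_{t-1},x_t)$. We call the noise *exogenous* if $\eta_t$ is drawn, using fresh randomness, from a law determined by $\mathcal F_{t-1}$. The learner does not know this law. It may be skewed and may differ from point to point and from round to round. Except in Theorem 2 and Remark 2, we assume that the noise is exogenous and that
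$$b_t:=\mathbb E[\eta_t\mid\mathcal F_{t-1}]\in[-\zeta,\zeta],\qquad \mathbb E\big[|\eta_t-b_t|^{1+\alpha}\mid\mathcal F_{t-1}\big]\le v .$$
The case $\zeta=0$ is heavy-tailed BO. The case $b_t=b(x_t)$, with $b$ fixed and unknown, is a misspecified model. Measuring regret by $f+b$ instead of $f$ then changes it by at most $2\zeta T$.

**Notation:** We write $p=1+\alpha$, $q=(1+\alpha)/\alpha\ge2$ and $\ell=\ln(nT)$. The Euclidean norm is $|\cdot|$. The letters $C,c$ denote positive universal constants that may change from line to line.

## 3 Warm-up: estimation on a given distribution

We begin with the easier task of estimating $f$ in mean square under given weights on $\mathcal X$.

**Nyström features:** Build a dictionary $\mathcal D$ greedily. At each step, add a point of largest conditional variance given the exact values of $f$ on $\mathcal D$. Stop after $m$ steps, or earlier if all conditional variances vanish. This uses only the kernel. Let $\delta_m^2$ be the largest remaining conditional variance.

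Put $\tilde\phi(x)=K_{\mathcal D}^{-1/2}k_{\mathcal D}(x)$, where $K_{\mathcal D}$ is the kernel matrix of $\mathcal D$ and $k_{\mathcal D}(x)=(k(x',x))_{x'\in\mathcal D}$. Then $\mathbb E[f(x)\mid f_{\mathcal D}]=\tilde\phi(x)^\top K_{\mathcal D}^{-1/2}f_{\mathcal D}$. Project both $\tilde\phi(x)$ and $K_{\mathcal D}^{-1/2}f_{\mathcal D}$ onto the span of the differences $\tilde\phi(x)-\tilde\phi(x')$. This gives
$$f(x)=\theta_0+\psi(x)^\top\theta+r(x),\qquad\theta\sim\mathcal N(0,I_D),\quad D\le m. \tag{1}$$
Here $\theta_0$ is a random scalar, $|\psi(x)|\le1$, and the points $\psi(x)$ affinely span $\mathbb R^D$. The residual $r$ is a centered Gaussian process, independent of $\theta$, with variance at most $\delta_m^2$. If $D=0$, every query has regret at most $2\|r\|_\infty$, so we assume $D\ge1$.

As in [6, 8], the information gain controls the size of the dictionary.

**Lemma 1 (Accuracy of the dictionary).** *If $3\gamma_T\le m\le T$, then $\delta_m^2\le2m/T$.*

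The estimator combines leverage score sampling [19] with the median of means.

> **Algorithm 1: Median-of-means least squares, MoM-LS$(\lambda,N)$**
>
> **Input:** weights $\lambda_x>0$ with $1\le\sum_x\lambda_x\le2$, and a budget $N>0$.
>
> 1. Set $\chi(x)=(1,\psi(x))$, $\Lambda=\sum_x\lambda_x\chi(x)\chi(x)^\top$, $\rho_x=\lambda_x\chi(x)^\top\Lambda^{-1}\chi(x)/(D+1)$ and $s=\lceil8(D+1)\ln(4D+4)\rceil$.
> 2. Draw $z_1,\dots,z_s$ independently from $\rho$, and set $w_i=\lambda_{z_i}/(s\rho_{z_i})$. Repeat this step until $\sum_iw_i\chi(z_i)\chi(z_i)^\top\succeq\Lambda/2$ and $\sum_iw_i\le8$.
> 3. Query each $z_i$ for five consecutive blocks of $\lceil Nw_i\rceil$ rounds. Let $\hat y_i$ be the median of the five block averages.
> 4. Return the minimizer $(\hat\theta_0,\hat\theta)$ of $\sum_iw_i(\hat y_i-\hat\theta_0-\psi(z_i)^\top\hat\theta)^2$.

Note that $s\le Cm\ell$. Define the errors
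$$e_0=\hat\theta_0-\theta_0,\qquad e=\hat\theta-\theta,\qquad\mathcal E^2=\sum_x\lambda_x\big(e_0+\psi(x)^\top e\big)^2 .$$

**Lemma 2 (Guarantees for MoM-LS).** *Condition on $f$ and on everything preceding the call.*

*(a) The pair $(e_0,e)$ is a function of $r$, the design $(z_i,w_i)_{i\le s}$ and the noise variables alone.*

*(b) $\mathbb E[\mathcal E^2]\le C\big(v^{2/p}(s/N)^{2/q}+\zeta^2+\|r\|_\infty^2\big)$.*

*(c) The call uses at least $N$ rounds. For any function $G\ge0$ determined by the conditioning, the expected sum of $G$ over the queries is at most $10N\sum_x\lambda_xG(x)+5s\max_xG(x)$.*

Both lemmas are proved in Appendix B.

***Remark 1.*** The rate in (b) is the known one for regression without a variance [21, 22]. It does not by itself bound regret. The error at a point of small weight can be about $\sqrt m$ times the root mean square error, and that point could be the maximizer. We will avoid this by exploiting (a).

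## 4 Regret lower bounds

A kernel of rank at most $m$ has $\gamma_T\le\frac m2\ln(1+T)$. So $m$ can be replaced by $\gamma_T$ in the next two bounds, at the cost of a logarithm.

**Theorem 1 (Lower bound for exogenous noise).** *Let $\alpha\in(0,1]$ and $C\le m\le T$. There is a kernel on $m$ points such that, for every algorithm, some exogenous noise with $v=1$ and $\zeta=0$ gives*
$$\mathbb E[R_T]\ge c\,m^{\frac{\alpha}{1+\alpha}}T^{\frac1{1+\alpha}}/\ln m .$$
*The law of $\eta_t$ can be taken to depend only on $x_t$.*

**Theorem 2 (Lower bound for noise that depends on the objective).** *Let $\alpha\in(0,1]$, $T\ge C$ and $m\ge C\ln^3T$. In each case below there is a kernel of rank at most $m$, on $T^2$ points, for which the claim holds for every algorithm.*

1. *If $m\le T^{\frac{2\alpha}{1+\alpha}}$, some zero-mean noise with $(1+\alpha)$-th moment at most $1$, whose law depends on $(x_t,f)$, gives $\mathbb E[R_T]\ge c\sqrt m\,T^{\frac1{1+\alpha}}/\ln^2T$.*
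2. *If $\zeta\le m^{-1/2}$, some errors $\eta_t=b(x_t,f)$ with $|b|\le\zeta$ give $\mathbb E[R_T]\ge c\,\zeta\sqrt m\,T/\ln^2T$.*

Both proofs use noise that usually equals a small offset, with a rare jump restoring its mean, as in [5, 8]. In Theorem 1 the offsets are random and mask most of the arms. In Theorem 2 they erase the evidence that the other arms carry about the best one. That construction plants, in the sense of [2], the nearly orthogonal example of [9, 14] inside a Gaussian sample. The proofs are in Appendix C.

***Remark 2.*** Appendix C also derives the bound of Theorem 2(1) for the worst case over the unit ball of an RKHS. For $\alpha<1$, the upper bound of the next section therefore cannot follow from any general RKHS guarantee.

## 5 An optimal algorithm for general Gaussian process priors

**The belief:** The algorithm maintains a Gaussian belief $\mathcal N(u,\Sigma)$ about $\theta$. Let $M(w)=\max_x\psi(x)^\top w$, and let $z(w)$ be the maximizer, with ties broken in a fixed order. For $Z\sim\mathcal N(0,I_D)$, define
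$$\Phi(u,\Sigma)=\mathbb E\,M(u+\Sigma^{1/2}Z),\qquad\pi_x(u,\Sigma)=\mathbb P\big[z(u+\Sigma^{1/2}Z)=x\big],\qquad\Delta=\Phi-\sum_x\pi_x\psi(x)^\top u .$$
Thus $\pi$ is the Thompson sampling distribution, and $\Delta$ would be its expected regret per round if the belief were correct. Throughout, $\nabla$ denotes differentiation in $u$.

**The channel:** Given weights $\lambda$, set
$$X=\Big(\big(\pi_x/\sqrt{\lambda_x}\big)_{x\in\mathcal X},\ \ln\Delta\Big)\in\mathbb R^{n+1},\qquad J=\frac{\partial X}{\partial u}\Sigma^{1/2},$$
$$F=J^\top J+\frac1DI,\qquad H=\Sigma^{1/2}\,\nabla^2\Phi\,\Sigma^{1/2}.$$
The matrix $F$ measures how strongly the algorithm's decisions react to each direction of $\theta$. The matrix $H$ measures how much there is to gain by learning that direction. Let $Q\succ0$ solve the Lyapunov equation
$$QH+HQ=2\Delta F. \tag{2}$$
Put $B=Q^{-1/2}\Sigma^{-1/2}$. Given an estimate $\hat\theta$, the algorithm draws a Brownian motion $W$ and runs the Kalman–Bucy filter
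$$dY=B\hat\theta\,d\tau+dW,\qquad du=\Sigma B^\top(dY-Bu\,d\tau),\qquad d\Sigma=-\Sigma B^\top B\Sigma\,d\tau . \tag{3}$$
The matrix $B$ is always evaluated at the current $(u,\Sigma)$. The clock $\tau$ is internal, and the filter makes no queries.

> **Algorithm 2: Lyapunov-Filtered GP Thompson Sampling (LF-GP-TS)**
>
> **Input:** horizon $T$, dictionary size $m$, accuracy $\varepsilon$.
>
> Compute $\psi$, and set $u=0$, $\Sigma=I_D$. For $j=1,2,\dots$, until $T$ rounds have been played:
>
> 1. Let $\Delta_j=\Delta(u,\Sigma)$. If $\Delta_j\le\varepsilon$, draw a point from $\pi(u,\Sigma)$ and play it in all remaining rounds. Otherwise start *phase* $j$, which consists of steps 2 and 3.
> 2. Set $\lambda_x=\pi_x(u,\Sigma)+\frac1{nT}$ and $N_j=\varepsilon T/\Delta_j$. Obtain $\hat\theta$ from MoM-LS$(\lambda,N_j)$.
> 3. Keeping $\lambda$ fixed, run (3) from $\tau=0$. Stop when $\tau=1$ or when $X$ reaches distance $1$ from its starting value. Then discard $\hat\theta$ and the payoffs.

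**Theorem 3 (Regret bound for LF-GP-TS).** *There are universal constants $C_0,C$ with the following property. Let the kernel and the noise be as in Section 2, let $m\ge1$, and set*
$$\varepsilon_*=v^{\frac1{1+\alpha}}\Big(\frac{m\ell}T\Big)^{\frac\alpha{1+\alpha}}+\zeta+\delta_m\sqrt\ell+\frac{m\ell}T .$$
*If $\varepsilon\ge C_0\ell\,\varepsilon_*$, then LF-GP-TS satisfies $\mathbb E[R_T]\le C\ell^2\varepsilon T$. Its expected number of phases is at most $C\ell^2$.*

**Corollary 1 (Regret in terms of the information gain).** *Let $\bar\gamma_T=\max\{\gamma_T,1\}$. With $m=\lfloor3\gamma_T\rfloor+1$ and $\varepsilon=C_0\ell\,\varepsilon_*$,*
$$\mathbb E[R_T]\le C\ln^4(nT)\Big(v^{\frac1{1+\alpha}}\,\bar\gamma_T^{\frac\alpha{1+\alpha}}\,T^{\frac1{1+\alpha}}+\sqrt{\bar\gamma_TT}+\zeta T\Big).$$

The proofs are in Appendix D. The idea is to consider an observer who sees $r$, the noise and the channel output $Y$, but not the payoffs. By Lemma 2(a), this observer knows the estimation error $e$. Its posterior is exactly $\mathcal N(\mu,\Sigma)$, with the algorithm's covariance but a different mean. The true regret of $\pi$ is then $\Delta$ plus the Bregman divergence of $\Phi$ between $\mu$ and $u$.

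Equation (2) has two effects. First, the divergence grows at rate at most $\mathcal E^2/(2\Delta)$, however large $u-\mu$ has become. Only the mean square error $\mathcal E^2$ enters, so there is no extrapolation loss. Second, apart from the effect of the bias, $\ln\Delta$ falls at rate at least $c/\ell$, whatever the dimension. Polylogarithmically many phases therefore suffice.

***Remark 3.*** For $v=1$ and $\zeta=0$, the first term of Corollary 1 dominates, and it matches Theorem 1 up to logarithms. Recommending a uniformly chosen query gives expected simple regret $\tilde O((\bar\gamma_T/T)^{\frac\alpha{1+\alpha}})$. Optimality here is among bounds that hold for all kernels in terms of $\gamma_T$. Particular smooth priors can be easier, as they are under Gaussian noise [17, 24].

***Remark 4.*** Suppose $\mathcal X\subset[0,1]^d$ is compact and $\mathbb E(f(x)-f(x'))^2=O(|x-x'|^{2\beta})$ for some $\beta>0$. By Dudley's entropy bound, restricting to a net of $T^{O(d/\beta)}$ points lowers $\mathbb E\max f$ by $O(1/T)$. Corollary 1 then holds with $\ln(nT)=O((d/\beta)\ln T)$. This includes the squared exponential and Matérn kernels.

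***Remark 5.*** A linear bandit with $n$ arms, $m$-dimensional features and a centered Gaussian prior has $\delta_m=0$. With noise of bounded variance and any fixed misspecification of size $\zeta$, Theorem 3 gives regret $(\sqrt{mT}+\zeta T)\,\mathrm{polylog}(nT)$. The $\sqrt m$ amplification of [9, 14] thus disappears under a Gaussian prior, unless the misspecification may depend on the realized parameter.

**Conclusion:** For every GP prior and exogenous noise, heavy-tailed BO is no harder than a heavy-tailed bandit with $\gamma_T$ arms, up to logarithms. The result is statistical. The algorithm evaluates Gaussian integrals and solves (3) exactly, and we make no claim about running time. We also leave open the intermediate model in which the law of $\eta_t$ depends on $f$ only through $f(x_t)$.

# Appendix

## A Preliminaries

Besides standard stochastic calculus, we use two published inequalities.

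- **Matrix Chernoff [26].** Suppose independent positive semidefinite $d\times d$ matrices have norm at most $L$, and their sum has expectation $I$. Then the sum fails to be $\succeq I/2$ with probability at most $d\exp(-1/(8L))$.
- **von Bahr–Esseen [3].** For martingale differences $\xi_i$ and $1\le p\le2$, $\mathbb E|\sum_i\xi_i|^p\le2\sum_i\mathbb E|\xi_i|^p$.

The functions $\Phi$ and $\pi_x$ are Gaussian convolutions. Hence they, and $\Delta$, are smooth on $\{\Sigma\succ0\}$. The function $\Phi$ is convex in $u$.

**Lemma 3 (Calculus of the belief).** *Let $0\prec\Sigma\preceq I$.*

*(a) $\nabla\Phi=\sum_x\pi_x\psi(x)$, $H\succ0$, and $0<\Delta=\operatorname{tr}H\le\sqrt{2\ln n}$.*

*(b) $|\Sigma^{1/2}\nabla\pi_x|^2\le2\pi_x^2\ln(1/\pi_x)$ and $|\Sigma^{1/2}\nabla\ln\Delta|^2\le2\ln(\sqrt{2\ln n}/\Delta)$.*

*(c) Suppose $u$ is a continuous semimartingale and $d\Sigma=-d\langle u\rangle$. Then $d\Psi(u,\Sigma)=\nabla\Psi^\top du$ whenever $\Psi$ is $\Phi$, $\pi_x$ or a coordinate of $\nabla\Phi$.*

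**Proof.** (a) The first identity holds because $\nabla M(w)=\psi(z(w))$ almost everywhere. Differentiating the Gaussian density then gives $\nabla^2\Phi=\mathbb E[\psi(z(u+\Sigma^{1/2}Z))Z^\top]\Sigma^{-1/2}$. Hence
$$\operatorname{tr}H=\mathbb E\big[\psi(z(u+\Sigma^{1/2}Z))^\top\Sigma^{1/2}Z\big]=\Delta .$$
The expectation is at most $\mathbb E\max_x\psi(x)^\top\Sigma^{1/2}Z\le\sqrt{2\ln n}$.

Since $M$ is convex, its distributional derivative $\partial_a^2M$ along any $a\neq0$ is a nonnegative measure. If $a^\top\nabla^2\Phi\,a=0$, this measure vanishes, because the Gaussian density is positive. Then $M$ is affine on lines parallel to $a$, so $M(a)=-M(-a)$. This says that $\psi(x)^\top a$ is constant in $x$, which contradicts affine spanning. So $H\succ0$.

(b) This is a form of Hamilton's gradient estimate [13]. Let $\Psi$ be a bounded convolution of the $\mathcal N(0,\Sigma)$ density with a nonzero nonnegative measure. The map $y\mapsto\ln\Psi(u+\Sigma^{1/2}y)+|y|^2/2$ is the logarithm of a Laplace transform, so it is convex. Its gradient at $0$ is $b=\Sigma^{1/2}\nabla\ln\Psi(u)$. The tangent inequality at $y=b$ gives
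$$\ln\sup\Psi+|b|^2/2\ge\ln\Psi(u)+|b|^2 .$$
Apply this to $\pi_x\le1$; if $\pi_x\equiv0$, both sides of the claim are zero. Apply it also to $\Delta\le\sqrt{2\ln n}$, whose underlying measure is $\operatorname{tr}(\Sigma\nabla^2M)\ge0$.

(c) Gaussian convolutions satisfy $\partial_\Sigma\Psi=\frac12\nabla^2\Psi$. So the $d\Sigma$ term cancels the second-order term in Itô's formula. ∎

**Lemma 4 (The Lyapunov equation).** *Equation (2) has a unique solution. It is positive definite and smooth in $(u,\Sigma)$, and it satisfies*
$$g^\top QHg=\Delta\,g^\top Fg\ \text{ for all }g,\qquad\operatorname{tr}(FQ^{-1})=1,\qquad\operatorname{tr}(HQ^{-1})\ge\frac{\Delta}{\operatorname{tr}F},\qquad Q^{-1}\preceq DI .$$

**Proof.** As $H\succ0$, the linear map $Q\mapsto QH+HQ$ is invertible. This gives uniqueness and smoothness. The solution is $Q=2\Delta\int_0^\infty\exp(-tH)F\exp(-tH)\,dt\succ0$.

The first identity is the quadratic form of (2). For the second, multiply (2) by $Q^{-1}$, take traces and use $\operatorname{tr}H=\Delta$. The trace of (2) itself gives $\operatorname{tr}(HQ)=\Delta\operatorname{tr}F$. The third claim follows from the Cauchy–Schwarz inequality $(\operatorname{tr}H)^2\le\operatorname{tr}(HQ)\operatorname{tr}(HQ^{-1})$. Finally, $F\succeq I/D$ and the second identity give $\operatorname{tr}Q^{-1}\le D$. ∎

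## B Analysis of the estimator

**Proof of Lemma 1.** Let $i=\lfloor T/m\rfloor\ge T/(2m)$, and suppose $\delta_m^2>1/i$. Each of the $m$ dictionary points then has conditional variance above $1/i$ given the exact values at its predecessors. The same holds given noisy values. Observe each point $i$ times with $\mathcal N(0,1)$ noise. By the chain rule, the information gained exceeds $\frac m2\ln2>\frac m3\ge\gamma_T$. This is impossible, because $mi\le T$. ∎

**Proof of Lemma 2.** The matrices $w_i\Lambda^{-1/2}\chi(z_i)\chi(z_i)^\top\Lambda^{-1/2}$ have norm $(D+1)/s$, and their sum has expectation $I$. By matrix Chernoff, the first test in step 2 fails with probability at most $1/4$. So does the second, by Markov's inequality and $\mathbb E\sum_iw_i\le2$. A draw is therefore accepted with probability at least $1/2$, and the accepted draw satisfies
$$\mathbb E\sum_iw_iG(z_i)\le2\sum_x\lambda_xG(x).$$
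The top left entry of the first test gives $\sum_iw_i\ge1/2$. Point $z_i$ is queried between $5Nw_i$ and $5Nw_i+5$ times. This proves (c).

By (1), $\hat y_i=\theta_0+\psi(z_i)^\top\theta+\xi_i$, where $\xi_i$ is $r(z_i)$ plus the median of five block averages of the noise. Least squares is linear, so $(e_0,e)$ is the weighted least squares fit to $(\xi_i)$. This proves (a). The fit is an orthogonal projection, so the first test gives
$$\mathcal E^2\le2\sum_iw_i\big(e_0+\psi(z_i)^\top e\big)^2\le2\sum_iw_i\xi_i^2 .$$

Condition on the design, and let $\kappa_i=(2v)^{1/p}(Nw_i)^{-1/q}$. By the von Bahr–Esseen and Markov inequalities, a block average of $\eta_t-b_t$ exceeds $y\kappa_i$ in absolute value with probability at most $y^{-p}$, given the past. The median of five such averages exceeds $y\kappa_i$ in absolute value only if three of them do. For $y\ge1$ this has probability at most $10y^{-3}$. Hence the median has second moment at most $21\kappa_i^2$.

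Restoring the $b_t$ moves the median by at most $\zeta$. So $\mathbb E\xi_i^2\le C(\kappa_i^2+\zeta^2+\|r\|_\infty^2)$. Since $q\ge2$, Hölder's inequality gives $\sum_iw_i^{1-2/q}\le8s^{2/q}$. This proves (b). ∎

## C Regret lower bounds: proofs of Theorems 1 and 2

We use the following noise. Let $\xi\sim\mathrm{Bernoulli}(\varrho)$ and $|\beta|\le\varrho^{1/q}/2$. Then
$$\eta=\beta(1-\xi/\varrho)\quad\text{satisfies}\quad\mathbb E\eta=0,\qquad\mathbb E|\eta|^p\le2|\beta|^p\varrho^{1-p}\le1. \tag{4}$$

### C.1 Proof of Theorem 1

Set $\varrho=m/(16T)$, $a=\varrho^{1/q}/2$ and $\sigma=a/(64\sqrt{\ln m})$. Let the $m$ values $f(x)$ be independent $\mathcal N(0,\sigma^2)$. Draw offsets $\beta_x$ independently and uniformly from $[-a,a]$, and use the noise $\eta_t=\beta_{x_t}(1-\xi_t/\varrho)$ with independent $\xi_t$. By (4), each fixed choice of offsets gives admissible exogenous noise. It suffices to bound the regret averaged over the offsets.

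The event $\|f\|_\infty\le a/16$ has probability at least $1-2m^{-7}$. Regret is nonnegative, so we may condition on this event at the cost of a factor $2$. The values $f(x)$ remain i.i.d. and symmetric.

Call $x$ *masked* if $|f(x)+\beta_x|\le15a/16$. Whatever the value of $f(x)$, this has probability $15/16$, and $f(x)+\beta_x$ is then uniform on $[-15a/16,15a/16]$. So neither the masked set nor these sums carry information about $f$.

Give the learner all the sums $f(x)+\beta_x$, all the $\xi_t$, and the values $f(x)$ at the unmasked points. Whenever $\xi_t=1$, also reveal $f(x_t)$. This information determines the payoffs. Each unrevealed value keeps its prior law, which has mean zero.

The number of unmasked points plus $\sum_t\xi_t$ is independent of $f$ and has mean $m/8$. With probability at least $3/4$, it is at most $m'=\lfloor m/2\rfloor$. Condition on this event too. Reveal extra values at the end, so that exactly $m'$ are revealed. These form an i.i.d. sample. Writing $M_i$ for the maximum of $i$ independent values, the expected regret in each round is at least
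$$\mathbb EM_m-\mathbb E\max\{M_{m'},0\}\ge\mathbb E[M_m-M_{m'}]-a2^{-m'} .$$

Let $y\le\sqrt{2\ln m}$ be the upper $1/m$ quantile of $\mathcal N(0,1)$. The standard Gaussian tail bounds give $\mathbb P[\mathcal N(0,1)>y+1/y]\ge c/m$. So with probability at least $c$, the first $m'$ values are all below $\sigma y$ while some other value exceeds $\sigma(y+1/y)$. The conditioning on $\|f\|_\infty$ changes this probability by at most $2m^{-7}$. Hence $\mathbb E[M_m-M_{m'}]\ge c\sigma/\sqrt{\ln m}$. For $m\ge C$ we obtain
$$\mathbb E[R_T]\ge cTa/\ln m\ge c\,m^{1/q}T^{1/p}/\ln m .\qquad∎$$

### C.2 Proof of Theorem 2

**The kernel.** Set $n=T^2$, $b=\sqrt{2\ln n}$ and $\kappa=\sqrt{6\ln n/m}$. The assumption $m\ge C\ln^3T$ ensures $b^2\kappa\le1/4$. Hoeffding's inequality for random sign vectors yields $n$ unit vectors $\varphi_x\in\mathbb R^m$ with $|\varphi_x^\top\varphi_{x'}|\le\kappa$ for $x\neq x'$.

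In case 1, put $\varrho=1/(4T)$ and $\zeta=\varrho^{1/q}/2$. In both cases $\zeta\le m^{-1/2}$, so $\sigma:=\zeta/(b\kappa)\le1/b$. Let $f(x)=\sigma\varphi_x^\top\vartheta$ with $\vartheta\sim\mathcal N(0,I_m)$.

**Planting.** Under an auxiliary law $\mathbb P'$, let $\vartheta=\vartheta'+b\varphi_{x^\circ}$, where $\vartheta'\sim\mathcal N(0,I_m)$ and $x^\circ$ is uniform and independent of $\vartheta'$. The density of $\vartheta$ relative to $\mathcal N(0,I_m)$ is
$$L=\frac1n\sum_x\exp\big(b\varphi_x^\top\vartheta-b^2/2\big).$$
Under the true law, draw $x^\circ$ given $\vartheta$ from the same conditional distribution as under $\mathbb P'$. For any noise law specified by $x^\circ$, we then have $\mathbb E[R_T]=\mathbb E'[R_T/L]$.

Write $Z_x=\varphi_x^\top\vartheta'$. Under $\mathbb P'$, the event $Z_{x^\circ}\in[1/b,2/b]$ has probability at least $c/b$. Condition on $x^\circ$ and on such a value of $Z_{x^\circ}$. Every other $Z_x$ is then Gaussian, with variance at most $1$ and mean at most $2\kappa/b$. This has two consequences.

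- By a union bound, $\max_{x\ne x^\circ}Z_x>b$ has probability at most $C/b\le1/4$.
- The term of $L$ indexed by $x^\circ$ equals $\exp(bZ_{x^\circ})\le8$. The sum of the other terms has mean at most $\exp(2\kappa+b^2\kappa)\le2$. So $L>16$ has probability at most $1/4$.

Thus, on an event of $\mathbb P'$-probability at least $c/b$,
$$L\le16\qquad\text{and}\qquad f(x^\circ)-f(x)\ge\sigma(1/b-b\kappa)\ge\frac{3\sigma}{4b}\quad\text{for all }x\ne x^\circ. \tag{5}$$

**The noise.** Let $\beta_x=-\sigma b\,\varphi_x^\top\varphi_{x^\circ}$ for $x\ne x^\circ$, and $\beta_{x^\circ}=0$. Then $|\beta_x|\le\zeta$. In case 2, take $\eta_t=\beta_{x_t}$. In case 1, take $\eta_t=\beta_{x_t}(1-\xi_t/\varrho)$, which is admissible by (4). With probability at least $3/4$, independently of everything else, all $\xi_t$ vanish and case 1 reduces to case 2.

In case 2, the payoff at any $x\neq x^\circ$ is $\sigma Z_x$. A run of the algorithm on the payoffs $(\sigma Z_x)_x$ is independent of $x^\circ$, so it visits $x^\circ$ with probability at most $T/n=1/T$. Otherwise it coincides with the true run. Together with (5), this gives
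$$\mathbb E[R_T]\ge\frac1{16}\cdot\frac34\Big(\frac cb-\frac1T\Big)\cdot\frac{3\sigma T}{4b}\ge\frac{c\,\zeta\sqrt m\,T}{\ln^2T}.$$
In case 1, $\zeta\ge T^{-1/q}/4$, which gives the stated bound. Finally, for each $f$ replace the random $x^\circ$ by the choice that maximizes the conditional regret. The noise law then depends only on $(x_t,f)$. ∎

For Remark 2, take $\vartheta'=0$ in case 1. Then $f$ has unit norm in the RKHS of the kernel $(\sigma b)^2\varphi_x^\top\varphi_{x'}$, whose diagonal is at most $1$. The point $x^\circ$ is better than every other point by at least $\sigma b/2$, and it is missed with constant probability. The regret is therefore at least $cT\sigma b\ge c\sqrt{m/\ln T}\;T^{1/p}$.

## D Analysis of LF-GP-TS

If the horizon is reached during a phase, we let that phase finish for the purpose of the analysis, with $\eta_t=0$ for $t>T$. Let $S\le T$ be the number of phases started. We take $C_0\ge1$, so that $\varepsilon\ge1/T$. The constants $C$ below do not depend on $C_0$.

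The event $\|r\|_\infty>3\delta_m\sqrt\ell$ has probability at most $2n(nT)^{-9/2}\le T^{-2}$. By Cauchy–Schwarz it contributes at most $C\sqrt\ell$ to $\mathbb E[R_T]$. It contributes at most $1$ to $\mathbb ES$. **From now on we condition on a residual $r$ with $\|r\|_\infty\le3\delta_m\sqrt\ell$.** This leaves $\theta\sim\mathcal N(0,I_D)$.

### D.1 The observer's posterior

The coefficients of (3) are smooth on $\{\Sigma\succ0\}$. By Lemma 4, $-D\Sigma\preceq d\Sigma/d\tau\preceq0$. Hence $\exp(-DT)I\preceq\Sigma\preceq I$ throughout the run, and $B$ is bounded. So (3) has a unique strong solution and does not explode. Moreover, $(u,\Sigma)$, $B$ and the stopping rule are non-anticipating functionals of $Y$ and of the belief at the start of the phase.

The *record* consists of $r$ and all designs, queries, noise variables and paths of $Y$ generated so far. It excludes the payoffs, $\hat\theta$ and $W$. Let $\mathcal G_j$ be the record after $j-1$ phases, and let $\mathbb E_j$ denote expectation given $\mathcal G_j$. The event $\{j\le S\}$ belongs to $\mathcal G_j$.

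**Lemma 5 (Exact Gaussian posterior).** *At every stage, the law of $\theta$ given the record is $\mathcal N(\mu,\Sigma)$ for some $\mu$. Initially $\mu=0$, and $\mu$ changes only while the filter runs. During the filter there is a Brownian motion $\bar W$, in the filtration of the record, such that*
$$d\mu=\Sigma^{1/2}Q^{-1/2}d\bar W,\qquad du=d\mu+\Sigma^{1/2}g\,d\tau, \tag{6}$$
*where*
$$h=u-\mu,\qquad g=Q^{-1}\Sigma^{-1/2}(e-h).$$

**Proof.** We use induction over the phases. In step 2, the design is generated from $(u,\Sigma)$ and fresh randomness, and the noise is exogenous. So the new entries of the record are conditionally independent of $\theta$, and the posterior does not change. By Lemma 2(a), the record now determines $(e_0,e)$.

In step 3, $dY=B(\theta+e)\,d\tau+dW$. By Girsanov's theorem, the likelihood of $\theta$ at time $\tau$, or at a bounded stopping time, is
$$\exp\Big(\int_0^\tau(\theta+e)^\top B^\top dY-\frac12\int_0^\tau|B(\theta+e)|^2\,d\tau'\Big).$$
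The exponent is quadratic in $\theta$, so the posterior is Gaussian. Its precision grows at rate $B^\top B$, as $\Sigma^{-1}$ does in (3). Its mean satisfies $d(\Sigma^{-1}\mu)=B^\top(dY-Be\,d\tau)$. Equivalently, $d\mu=\Sigma B^\top d\bar W$ with $d\bar W=dY-B(\mu+e)\,d\tau$.

Since $d\bar W=B(\theta-\mu)\,d\tau+dW$, the process $\bar W$ is a continuous martingale in the filtration of the record. By Lévy's characterization it is a Brownian motion. Substituting into (3), and using $\Sigma B^\top=\Sigma^{1/2}Q^{-1/2}$, gives (6). ∎

Define the gap $G(x)=M(\theta)-\psi(x)^\top\theta\ge0$ and the Bregman divergence
$$\Gamma=\Phi(\mu,\Sigma)-\Phi(u,\Sigma)+h^\top\nabla\Phi(u,\Sigma)\ge0 .$$
Write $\Delta_j,\Gamma_j$ for the values after $j-1$ phases, for $1\le j\le S+1$. Then $\Gamma_1=0$. Lemmas 3(a) and 5 give
$$\mathbb E_j\sum_x\pi_xG(x)=\Phi(\mu,\Sigma)-\mu^\top\nabla\Phi(u,\Sigma)=\Delta_j+\Gamma_j. \tag{7}$$

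### D.2 One phase

Write $|g|_F^2=g^\top Fg$, and note that $|Jg|\le|g|_F$.

**Lemma 6 (Stability and progress).** *While the filter runs, the following hold.*

*(a) $\Gamma$ is a local martingale plus a drift whose rate is at most $\dfrac{\mathcal E^2}{2\Delta}-\dfrac\Delta2|g|_F^2$.*

*(b) $dX=JQ^{-1/2}d\bar W+Jg\,d\tau-(0,\dots,0,a)\,d\tau$, where $a\ge1/\operatorname{tr}F$. The total quadratic variation of the martingale term grows at rate at most $1$.*

*(c) In phase $j$, $\Delta\ge\Delta_j/3\ge\varepsilon/3$ and $\operatorname{tr}F\le C\ell$.*

**Proof.** By (3) and (6), $d\langle u\rangle=d\langle\mu\rangle=\Sigma^{1/2}Q^{-1}\Sigma^{1/2}d\tau=-d\Sigma$. So Lemma 3(c) applies to both $(u,\Sigma)$ and $(\mu,\Sigma)$.

(a) The process $h$ has finite variation, and $du-dh=d\mu$. Therefore
$$d\Gamma=\big(\nabla\Phi(\mu,\Sigma)-\nabla\Phi(u,\Sigma)\big)^\top d\mu+h^\top\nabla^2\Phi(u,\Sigma)\,du .$$
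The drift rate is $h^\top\nabla^2\Phi\,\Sigma^{1/2}g$. The definition of $g$ says that $h=e-\Sigma^{1/2}Qg$. By Lemma 4, the drift rate equals
$$e^\top\nabla^2\Phi\,\Sigma^{1/2}g-g^\top QHg=e^\top\nabla^2\Phi\,\Sigma^{1/2}g-\Delta|g|_F^2 .$$
Now $\nabla^2\Phi=\sum_x\psi(x)\nabla\pi_x^\top$ and $\sum_x\nabla\pi_x=0$. By Cauchy–Schwarz,
$$e^\top\nabla^2\Phi\,\Sigma^{1/2}g=\sum_x\sqrt{\lambda_x}\big(e_0+\psi(x)^\top e\big)\cdot\frac{\nabla\pi_x^\top\Sigma^{1/2}g}{\sqrt{\lambda_x}}\le\mathcal E\,|Jg|\le\mathcal E|g|_F .$$
Finally, $\mathcal E|g|_F\le\mathcal E^2/(2\Delta)+\Delta|g|_F^2/2$.

(b) For the first $n$ coordinates, the formula is Lemma 3(c). For the last one, $\Delta=\Phi-u^\top\nabla\Phi$, so the product rule gives
$$d\Delta=-u^\top\nabla^2\Phi\,du-\operatorname{tr}(\nabla^2\Phi\,d\langle u\rangle)=\nabla\Delta^\top du-\operatorname{tr}(HQ^{-1})\,d\tau .$$
Hence $d\ln\Delta=(\nabla\ln\Delta)^\top du-a\,d\tau$, where
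$$a=\frac{\operatorname{tr}(HQ^{-1})}\Delta+\frac12\big|Q^{-1/2}\Sigma^{1/2}\nabla\ln\Delta\big|^2\ge\frac1{\operatorname{tr}F}$$
by Lemma 4. The rate of quadratic variation is $\operatorname{tr}(JQ^{-1}J^\top)\le\operatorname{tr}(FQ^{-1})=1$.

(c) At the start of the phase, $\sum_x\pi_x^2/\lambda_x\le1$. The stopping rule therefore keeps $\sum_x\pi_x^2/\lambda_x\le4$ and $\Delta\ge\Delta_j/3$. By Lemma 3(b),
$$\operatorname{tr}F\le1+2\sum_x\frac{\pi_x^2}{\lambda_x}\ln\frac1{\pi_x}+2\ln\frac{\sqrt{2\ln n}}\Delta .$$
The terms with $\pi_x\ge1/(nT)$ contribute at most $4\ell$ to the sum. Every other term has $\pi_x\le\lambda_x$, so it is at most $\pi_x\ln(1/\pi_x)\le\ell/(nT)$. The last logarithm is at most $C\ell$, because $\Delta\ge1/(3T)$. ∎

Let $\tau_j\le1$ be the duration of the filter in phase $j$, and put
$$A_j=\int_0^{\tau_j}a\,d\tau,\qquad V_j=\int_0^{\tau_j}|g|_F^2\,d\tau .$$

**Lemma 7 (Accounting for one phase).** *On the event $\{j\le S\}$, we have $\tau_j\le C\ell A_j$ and*
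$$\mathbb E_j\Big[\Gamma_{j+1}+\frac\varepsilon6V_j\Big]\le\Gamma_j+C\frac{\varepsilon_*^2}\varepsilon, \tag{8}$$
$$\mathbb E_jA_j\le\mathbb E_j\Big[\ln\frac{\Delta_j}{\Delta_{j+1}}+\sqrt{\tau_jV_j}\Big], \tag{9}$$
$$1\le\mathbb E_j\big[10\tau_j+9V_j+3A_j\big]. \tag{10}$$

**Proof.** The bound on $\tau_j$ follows from Lemma 6(b,c).

Integrate Lemma 6(a), using $\Delta\ge\Delta_j/3\ge\varepsilon/3$ and $\tau_j\le1$. Since $\Gamma\ge0$, localization and Fatou's lemma bound the left side of (8) by $\Gamma_j+\frac32\mathbb E_j[\mathcal E^2]/\Delta_j$. Lemma 2(b), with $N_j=\varepsilon T/\Delta_j$, gives
$$\frac{\mathbb E_j[\mathcal E^2]}{\Delta_j}\le C\,v^{2/p}\Big(\frac s{\varepsilon T}\Big)^{2/q}\Delta_j^{2/q-1}+C\,\frac{\zeta^2+\delta_m^2\ell}{\Delta_j}\le C\frac{\varepsilon_*^2}\varepsilon .$$
The last step uses $\Delta_j>\varepsilon$, $q\ge2$ and $s\le Cm\ell$. This proves (8).

Let $U_j=\int_0^{\tau_j}JQ^{-1/2}d\bar W$. By Lemma 6(b), $\mathbb E_jU_j=0$ and $\mathbb E_j|U_j|^2\le\mathbb E_j\tau_j$. Also $\int_0^{\tau_j}|Jg|\,d\tau\le\sqrt{\tau_jV_j}$. Integrating the last coordinate of $dX$ gives (9).

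When the filter stops, either $\tau_j=1$ or $X$ has moved by $1$. In the second case $1\le|U_j|+\sqrt{V_j}+A_j$, so one of these three terms is at least $1/3$. In both cases, $1\le\tau_j+9|U_j|^2+9V_j+3A_j$. Taking expectations gives (10). ∎

### D.3 Proofs of Theorem 3 and Corollary 1

**The number of phases.** Let $\bar\tau,\bar A,\bar V$ be the expectations of the sums of $\tau_j,A_j,V_j$ over $j\le S$. Let $\bar S=\mathbb ES$ and $\omega=\varepsilon_*/\varepsilon\le1/(C_0\ell)$.

Sum the inequalities of Lemma 7 over $j$. The logarithms in (9) telescope to at most $C\ell$, because $\Delta_1\le\sqrt{2\ln n}$ and $\Delta_{S+1}\ge\varepsilon/3$ when $S\ge1$. We obtain
$$\bar\tau\le C\ell\bar A,\qquad\bar V\le C\omega^2\bar S,\qquad\bar A\le C\ell+\sqrt{\bar\tau\bar V},\qquad\bar S\le10\bar\tau+9\bar V+3\bar A .$$
All these quantities are finite, since $\bar\tau\le\bar S\le T$.

For large $C_0$ we have $9\bar V\le\bar S/2$, and hence $\bar S\le C\ell\bar A$. It follows that $\sqrt{\bar\tau\bar V}\le C\ell\omega\bar A\le\bar A/2$, again for large $C_0$. Therefore
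$$\bar A\le C\ell,\qquad\bar S\le C\ell^2. \tag{11}$$

**The accumulated bias.** For any $(\mathcal G_j)$-stopping time $\nu\le S+1$, (8) and (11) give
$$\mathbb E\,\Gamma_\nu\le C\bar S\omega^2\varepsilon\le C\varepsilon. \tag{12}$$
Each $N_j$ is at most $T$. Every phase except the last is completed within the horizon and takes at least $N_j$ rounds. So $\sum_{j\le S}N_j\le2T$.

For $t\in(0,2T]$, let $\nu(t)$ be the first $j\le S$ with $N_1+\dots+N_j\ge t$, or $S+1$ if there is none. This is a stopping time, because $N_j$ is $\mathcal G_j$-measurable. By (12),
$$\mathbb E\sum_{j\le S}N_j\Gamma_j\le\int_0^{2T}\mathbb E\,\Gamma_{\nu(t)}\,dt\le C\varepsilon T. \tag{13}$$

**The regret.** By (1), the regret in round $t$ is at most $G(x_t)+2\|r\|_\infty$. The second term contributes at most $6\varepsilon T$ in total.

Let $G^*=\max_xG(x)$. We apply Lemma 2(c) and (7), using $N_j\Delta_j=\varepsilon T$ and $N_j\le T$. The conditional expectation of the sum of $G(x_t)$ over phase $j$ is at most
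$$10\varepsilon T+10N_j\Gamma_j+(5s+10)\,\mathbb E_jG^* .$$
Since $G^*\le2\max_x|\psi(x)^\top\theta|$, the Gaussian tail bound gives
$$\mathbb E[SG^*]\le6\sqrt\ell\,\bar S+T\,\mathbb E\big(G^*-6\sqrt\ell\big)_+\le C\ell^{5/2}.$$
By (11) and (13), all phases together cost at most $C\ell^2\varepsilon T+Cm\ell^{7/2}$. This is at most $C\ell^2\varepsilon T$, because $\varepsilon T\ge m\ell^2$.

If the algorithm commits to a point, then $\Delta_{S+1}\le\varepsilon$. By (7) and (12), the remaining rounds cost at most $T(\varepsilon+\mathbb E\,\Gamma_{S+1})\le C\varepsilon T$. Adding these contributions proves Theorem 3. ∎

For Corollary 1, note that $m\le4\bar\gamma_T$. If $m\le T$, Lemma 1 gives
$$T\varepsilon_*\le v^{1/p}(m\ell)^{1/q}T^{1/p}+\zeta T+\sqrt{2mT\ell}+\ell\sqrt{mT},$$
and Theorem 3 gives $\mathbb E[R_T]\le C\ell^3T\varepsilon_*$. This is the claimed bound. If $m>T$, then $\sqrt{\bar\gamma_TT}\ge T/2$, and the bound follows from $\mathbb E[R_T]\le2T\sqrt{2\ln n}$, which holds for every algorithm. ∎
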